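# Identification of *DFA* from memoryless sources: matching the best data-independent merging order in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract.

The number of examples that a state merging algorithm needs can change exponentially with the order in which it tries its merges. We show that, at a quasi-polynomial cost, the right order need not be known. Let strings come from an unknown memoryless source. Suppose that some data-independent order, possibly designed with full knowledge of the target and the source, identifies an $n$-state automaton from $m$ examples. Then one fixed algorithm identifies this automaton exactly, with high probability, from time and data $N^{O(\log^2N)}$, where $N$ bounds $m$, $n$ and the inverses of the letter and stopping probabilities. The algorithm can be made to keep polynomial characteristic sets. No single data-independent order has this property. A bound $N^{o(\log N)}$ is impossible with statistical queries, and in general would give a faster algorithm for learning juntas.

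**Keywords:** *DFA*, grammatical inference, state merging, random examples.

## Introduction

Deterministic finite automata (*DFA*) are identifiable from polynomial time and data [G78], in particular by merging states [TB73, OG92]. De la Higuera, Oncina and Vidal [HOV96] made the order of the merges a parameter. They showed that every data-independent order has polynomial characteristic sets, and they observed that the appropriate order depends on the frequencies of the letters. They then proposed a data-dependent rule, in the hope that it would recover the appropriate order by itself. The rule lost the polynomial characteristic sets, and its advantage was not established.

Later evidence-driven rules have been successful in experiments [LPP98], and some retain polynomial characteristic sets [GLV12]. Guarantees on random examples need restrictions, since the general problem is cryptographically hard [KV94]. Clark and Thollard [CT04], working with probabilistic automata, require any two states to differ noticeably on a single suffix. Spectral methods [HKZ12] require a given set of tests to be well conditioned. Liu and Moitra [LM24] remove such conditions by using conditional queries. Cheng [C26] treats automata with a random transition table. None of these results says how a learner compares with the best order for the target at hand.

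This paper gives such a comparison for all targets and all memoryless sources. If *any* data-independent order identifies the target from $m$ examples, then a single algorithm does so in time quasi-polynomial in $m$, the number of states and the inverse probabilities of the source (Theorem 1). The competing order may know the target and have unlimited computing power. We also prove that each data-independent order is exponentially worse than another on some target (Theorem 2), and that matching the best order is at least as hard as learning juntas (Theorem 3).

The main difficulty is that an informed order can postpone a merge which is wrong but which the data do not yet refute. Our learner cannot recognize these merges. Instead it builds a linear space of functions that approximates the event "no wrong transition has been used", whichever transitions are the wrong ones. It is therefore not itself a merging algorithm.

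Several ingredients are borrowed. The alternation between reaching states and separating them comes from Angluin [A87]. Our spectral step is a tensor-train decomposition [O11]. Learning by low-degree approximation goes back to [LMN93], and the halving recursion of Section 3 resembles error reduction for branching programs [CL24]. The leverage argument in Lemma 4 is standard [CLM15].

## 1) Definitions

Automata are deterministic and may be partial. The transition function of $A$ is $\delta_A$, and $\lambda$ is the empty string. The target $M$ is a minimal complete *DFA* over $\Sigma$, with a set $Q$ of $n$ states and initial state $q_0$. We write $qw$ for $\delta_M(q,w)$. We put $L_q(w)=1$ if $qw$ is final and $L_q(w)=0$ otherwise, and $L=L_{q_0}$. For $Q'\subseteq Q$, the automaton $M[Q']$ consists of the transitions of $M$ between states of $Q'$.

A *memoryless source* $P$ repeatedly either stops, with probability $\gamma$, or emits a letter $a$, with probability $p_a$. If $p(u)$ is the product of the $p_a$ along $u$, then
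$$P(u)=\gamma p(u),\qquad P(uw)=p(u)P(w),\qquad \textstyle\sum_u p(u)=1/\gamma .$$
The source is *$N$-balanced* if $\gamma$ and all $p_a$ are at least $1/N$. An *example* is a pair $(x,L(x))$ with $x$ drawn from $P$. Examples are independent. We use the $L^2$ norm for functions, the Euclidean norm for vectors and the operator norm for matrices. Square brackets denote the indicator of a condition.

We recall the algorithm $DFAinfer(\phi)$ of [HOV96]. Given an automaton $A$, split a string as $vz$, where $v$ is its longest prefix readable in $A$. Its *position* is $(\delta_A(q_0,v),z)$. A *conflict* is a positive and a negative example with the same position.

The algorithm starts with one state and no transition. While some example cannot be read, $\phi$ proposes an untested transition $(q,a,q')$ with $\delta_A(q,a)$ undefined. The transition is added if it creates no conflict, and is refused otherwise. When every existing $q'$ has been refused for $(q,a)$, a new state is created as $\delta_A(q,a)$. At the end, states are labelled by the examples that end in them.

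The function $\phi$ is *data-independent* if its proposal is determined by the earlier proposals and answers. We call such a function an *order*. It need not be efficiently computable, and it may be chosen as a function of $M$ and $P$.

**Definition 1** An order $\phi$ *identifies $M$ from $m$ examples* if $DFAinfer(\phi)$, given $m$ examples, returns the complete automaton $M$ with probability at least $1/2$. The pair $(M,P)$ is *$N$-mergeable* if $n\le N$, the source is $N$-balanced, and some order identifies $M$ from at most $N$ examples.

An order that is randomized, or computed by any heuristic from a separate sample, gives nothing more. By averaging, one of its outcomes is at least as successful.

One observation will be used twice. In a run that returns $M$, every accepted transition belongs to $M$. No transition of $M$ is refused in such a run, because a sub-automaton of $M$ has no conflict. Hence all successful runs of an order make the same proposals and receive the same answers. We call this sequence the *ideal run*.

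## 2) The structure implied by a successful order

Throughout, $\mu=N^{-4}$. We assume that $N$ exceeds a suitable absolute constant, which loses no generality.

**Proposition 1**

Let $P$ be $N$-balanced, and suppose that some order returns $M$ with probability at least $1/3$ from $m\le N$ examples. Then the states can be numbered $q_0,\dots,q_{n-1}$ so that, with $Q_j=\{q_0,\dots,q_j\}$, for each $j\ge1$ there are $s_j\in Q_{j-1}$ and $a_j\in\Sigma$ with $s_ja_j=q_j$ and the following properties.

(a) The set $U_j=\{va_j: v\text{ leads from }q_0\text{ to }s_j\text{ in }M[Q_{j-1}]\}$ has $P(U_j)\ge\mu$.

(b) For $i<j$, let $B$ be $M[Q_{j-1}]$ with the wrong transition $(s_j,a_j,q_i)$ added. There are a state $b$ and a string $z$ with $P(z)\ge\mu$ such that $Y_{ij}=\{yz:\delta_B(q_i,y)=b\}$ satisfies
$$\big|\,\mathbb E\,\mathbf 1_{Y_{ij}}(L_{q_j}-L_{q_i})\,\big|\ge\mu .$$

**Proof**

Number the states in their order of creation in the ideal run, and let $(s_j,a_j)$ be the transition that creates $q_j$. Fix $i<j$. The proposal $e=(s_j,a_j,q_i)$ was refused when the current automaton was contained in $M[Q_{j-1}]$. Conflicts persist when transitions are added, so the sample has a conflict in $B$ with probability at least $1/3$.

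Let $P^+(c)$ and $P^-(c)$ be the probabilities of a positive and of a negative example with position $c$ in $B$. Then $m^2\sum_cP^+(c)P^-(c)\ge1/3$. Since $\sum_c\max(P^+(c),P^-(c))\le1$, both probabilities are at least $1/(3m^2)$ for some position $(b,z)$. Define
$$\alpha(r,t)=P\{yz:\ \delta_B(r,y)=b,\ L_t(yz)\ne L_b(z)\}.$$
One of the two labels differs from $L_b(z)$, so $\alpha(q_0,q_0)\ge1/(3m^2)$.

Let $\kappa(r)$ be the sum of $p(va_j)$ over the strings $v$ leading from $r$ to $s_j$ in $M[Q_{j-1}]$. These strings $va_j$ are non-empty and form a prefix-free set, so $\kappa(r)\le1-\gamma$. A string $y$ counted in $\alpha(r,r)$ must use $e$. Cutting it after the first use gives
$$\alpha(r,r)=\kappa(r)\,\alpha(q_i,q_j).$$
Taking $r=q_0$ shows that $\kappa(q_0)$ and $\alpha(q_i,q_j)$ are both at least $1/(3m^2)$. Now $\gamma/(3m^2)\ge\mu$, and therefore:

- $P(U_j)=\gamma\kappa(q_0)\ge\mu$;
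- $P(z)\ge\mu$, because $\alpha(q_i,q_j)\le\sum_yp(y)P(z)=P(z)/\gamma$;
- the quantity in (b) equals $\alpha(q_i,q_j)-\alpha(q_i,q_i)=(1-\kappa(q_i))\,\alpha(q_i,q_j)\ge\mu$. •

We also put $U_0=\{\lambda\}$, and $Q_j=Q$ for $j\ge n$. The sets $U_j$ reach the states and the sets $Y_{ij}$ separate them. Both are described by runs on the earlier states $Q_{j-1}$.

## 3) Recognizing a run with an unreliable guide

Our learner will be able to follow a run as long as it stays in $M[Q_j]$. Once the run leaves, the learner may report plausible but false states. This section shows that such reports are enough.

A *guide* for a partial automaton $B$ is any function $\Phi(q,w)$, with values in the states of $B$ or $\bot$, that equals $\delta_B(q,w)$ whenever the latter is defined. For $y\in\Sigma^t$ and an interval $J$, let $y_J$ be the corresponding factor. A *probe* is a function of $y$ of the form $[\Phi(q,y_J)=r]$ or $[y_i=a]$.

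**Lemma 1**

Let the $t\ge1$ letters of $y$ be independent, and let $0<\varepsilon\le1/2$. For every guide and all states $q,r$, the function $[\delta_B(q,y)=r]$ is within $L^2$ distance $\varepsilon$ of a polynomial in the probes of degree $O(\log(2t)\log(1/\varepsilon))$. The implied constant is absolute.

**Proof**

Halve $\{1,\dots,t\}$ repeatedly, obtaining a binary tree of intervals of depth $h=\lceil\log_2t\rceil$. Put $\theta=1/(3(h+1))$ and $\rho=1+\theta$. For an interval $J$ of the tree and any states $q,r$, define
$$F_J^{qr}=[\delta_B(q,y_J)=r],\qquad \chi_J^{qr}=[\Phi(q,y_J)=r],\qquad e_J^{qr}=\mathbb EF_J^{qr},\qquad \beta_J^{qr}=1-\frac{e_J^{qr}}{\mathbb E\chi_J^{qr}},$$
with $\beta=0$ when the denominator vanishes. We have $F\le\chi$, and $\beta$ is the conditional probability that the report is false.

*False reports are bounded by lost probability.* We have
$$\sum_re_J^{qr}\beta_J^{qr}\le\sum_r(\mathbb E\chi_J^{qr}-e_J^{qr})\le1-\sum_re_J^{qr}.$$
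Since $2^\beta\le1+\beta$ on $[0,1]$, it follows that
$$\sum_re_J^{qr}\,2^{\beta_J^{qr}}\le1.\tag{1}$$

*A weighted norm.* For $d\ge0$, let $V_J^{qr}(d)$ consist of the products of $\chi_J^{qr}$ with polynomials of degree at most $2d$ in the probes inside $J$. These spaces increase with $d$ and eventually contain $F=F_J^{qr}$. Let $(F)_d$ be the component of $F$ in $V(d)$ orthogonal to $V(d-1)$, where $V(-1)=\{0\}$. Put
$$W_J^{qr}=\sum_{d\ge0}\rho^d\|(F)_d\|^2=e_J^{qr}+\sum_{d\ge0}(\rho^{d+1}-\rho^d)\operatorname{dist}(F,V(d))^2 .$$
Projecting on $\chi$ gives $\operatorname{dist}(F,V(0))^2=e\beta$. At a leaf $F\in V(1)$, so $W=e(1+\theta\beta)$.

*The recursion.* Let $J$ have children $J',J''$. Then
$$F_J^{qr}=\sum_{s,i,k}(F_{J'}^{qs})_i\,(F_{J''}^{sr})_k .$$
The summands are pairwise orthogonal. For different $s$ their supports are disjoint, and for equal $s$ we use the independence of $y_{J'}$ and $y_{J''}$.

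Keep the summands with $i+k\le d$ and multiply their sum by $\chi_J^{qr}$. The result lies in $V_J^{qr}(d+1)$, and the multiplication does not increase the distance to $F_J^{qr}$. Hence
$$\operatorname{dist}(F_J^{qr},V_J^{qr}(d+1))^2\le\sum_s\sum_{i+k>d}\|(F_{J'}^{qs})_i\|^2\,\|(F_{J''}^{sr})_k\|^2 .$$
Summing with weights $\rho^{d+2}-\rho^{d+1}$ gives
$$W_J^{qr}\le e_J^{qr}(1+\theta\beta_J^{qr})+\rho\sum_s\big(W_{J'}^{qs}W_{J''}^{sr}-e_{J'}^{qs}e_{J''}^{sr}\big).\tag{2}$$

*Solving the recursion.* Suppose that $y_J$ can be read from $q$. For a tree interval $I\subseteq J$, let $\beta_I$ be the value of $\beta$ at the states of this run at the two ends of $I$. Define $X_J=\exp(\theta\beta_J)$ at a leaf, and $X_J=\exp(\theta\beta_J)(X_{J'}X_{J''})^\rho$ otherwise. For $X\ge1$ we have
$$1+\theta\beta+\rho(X-1)\le\theta\beta+X^\rho\le\exp(\theta\beta)X^\rho .$$
Induction with (2) therefore gives $W_J^{qr}\le\mathbb E(F_J^{qr}X_J)$.

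At the root, let $\beta(k)$ be the sum of $\beta_I$ over the intervals of depth $k$. For $k\le h$ we have $\theta\rho^k\le(\ln2)/(h+1)$. By the inequality of arithmetic and geometric means,
$$X=\exp\Big(\sum_{k=0}^h\theta\rho^k\beta(k)\Big)\le\frac1{h+1}\sum_{k=0}^h2^{\beta(k)} .$$
The intervals of depth $k$ are disjoint. Applying (1) to them from right to left gives $\mathbb E(F\,2^{\beta(k)})\le1$.

Thus $W\le1$ at the root, and $\operatorname{dist}(F,V(d))^2\le\rho^{-d}$. It suffices to take $d=O((h+1)\log(1/\varepsilon))$. •

## 4) The general algorithm

We first suppose that the source is known. The parameters are
$$T=N^2,\qquad \Delta=N^{-8},\qquad \varepsilon=N^{-26}.$$
The algorithm maintains a map $g$ from strings to real vectors. Every step that draws strings uses fresh examples.

**Definition 2** The map $g$ *represents* a set $Y$ if there are $Y'\subseteq Y$ and a vector $c$ such that
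$$P(Y\setminus Y')\le\mu/4,\qquad\|c\|\le N^3,\qquad\|\langle c,g\rangle-\mathbf 1_{Y'}\|\le\varepsilon .$$
It is *$j$-adequate* if $\mathbb E\,gg^\top\preceq I$, it vanishes on strings longer than $2T$, and it represents all $U_k$ and $Y_{ik}$ with $k\le\min(j,n-1)$.

The two tolerances play different roles. We may discard a small part of $Y$, but the remainder must be approximated far more precisely. This keeps errors from accumulating between rounds.

**Algorithm *Grow*($N$)**
Input: examples
Output: an automaton

> $g\leftarrow\mathbf 1_{\{\lambda\}}$;
> For $j=0,\dots,N-1$ do
> &emsp; $\approx\ \leftarrow$ **Sweep**$(g)$;
> &emsp; $\Lambda\leftarrow$ a list of $N^5$ examples;
> &emsp; $g\leftarrow$ **Normalize**(**Features**$(\approx,\Lambda)$);
> End-for;
> Return the automaton whose states are the $\approx$-classes of $\Lambda$, with the labels of their examples, and with an $a$-transition from the class of $u$ to that of $u'$ when $ua\approx u'$.

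We describe and analyse the three procedures in turn, assuming the conclusions of Proposition 1.

**Procedure *Sweep*.** Put $g_0=g$. For $t=0,\dots,2T-1$:

1. Let $g_t^+(w)$ have one block for each letter $a$. This block is $p_a^{-1/2}g_t(w')$ if $w=aw'$, and $0$ otherwise.
2. Estimate $H_t=\sum_{u,w}P(uw)L(uw)\,g_t^+(w)g(u)^\top$ within $\varepsilon/N^3$, by averaging $L(x)\sum_{uw=x}g_t^+(w)g(u)^\top$ over examples $x$.
3. Let the columns of $C_t$ be the $N$ leading left singular vectors of the estimate, or all of them if there are fewer. Put $g_{t+1}=C_t^\top g_t^+$. Let $R_{t,a}$ be $p_a^{-1/2}$ times block $a$ of $C_t$.

For each $t\le2T$, also compute an estimate $v_t$ of $\mathbb E\,Lg_t$ within $\varepsilon$. For $x=x_1\cdots x_t$ with $t\le2T$, put
$$R_x=R_{0,x_t}R_{1,x_{t-1}}\cdots R_{t-1,x_1},\qquad\hat\sigma(x)=R_xv_t .$$
Write $x\approx x'$ if both strings have length at most $2T$ and $\|\hat\sigma(x)-\hat\sigma(x')\|\le\Delta/3$. Call $x$ *safe* if $|x|\le2T$ and $\|R_y\|\le N^{10}$ for every suffix $y$ of $x$. The learner can test both conditions.

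**Lemma 2**

Let $g$ be $j$-adequate. With $(N\dim g)^{O(1)}$ examples, the following hold with probability $1-O(N^{-3})$.

(a) A random string is unsafe with probability at most $3N^{-17}$.

(b) Let $x,x'$ be safe and readable from $q_0$ in $M[Q_j]$. Then $\|\hat\sigma(x)-\hat\sigma(x')\|$ is at most $\Delta/5$ if $q_0x=q_0x'$, and at least $4\Delta/5$ otherwise.

**Proof**

The matrix $\mathbb E\,g_t^+g_t^{+\top}$ is block diagonal with blocks $\mathbb E\,g_tg_t^\top$. By induction, all these matrices are $\preceq I$.

The estimator in step 2 is unbiased and has at most $2T+1$ non-zero terms. Its mean squared Frobenius norm is therefore at most $(2T+1)\dim g\cdot\dim g_t^+/\gamma$. Also $\mathbb E\|Lg_t\|^2\le\dim g_t$. By Chebyshev's inequality, the stated number of examples makes each of the $O(N^2)$ estimates accurate with probability $1-N^{-5}$. Suppose that they all are.

(a) We have $\sum_ap_aR_{t,a}^\top R_{t,a}=C_t^\top C_t=I$. Hence, for $1\le t\le2T$,
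$$\sum_{|y|=t}p(y)\|R_y\|_F^2=\dim g_t\le N.$$
A random string ends with $y$ with probability $p(y)$. It is therefore unsafe with probability at most $e^{-2N}+2TN\cdot N^{-20}\le3N^{-17}$.

(b) Put $\sigma_t(q)=\mathbb E\,L_qg_t$ and $\sigma_t^+(q)=\mathbb E\,L_qg_t^+$. These vectors have norm at most $1$. Block $a$ of $\sigma_t^+(q)$ is $\sqrt{p_a}\,\sigma_t(qa)$, and $\sigma_{t+1}(q)=C_t^\top\sigma_t^+(q)$. Moreover,
$$\gamma H_t=\sum_uP(u)\,\sigma_t^+(q_0u)\,g(u)^\top .$$
Thus $H_t$ has rank at most $n\le N$. Every singular value of the estimate beyond the $N$th is then at most $\varepsilon/N^3$, so $\|(I-C_tC_t^\top)H_t\|\le2\varepsilon/N^3$.

Let $q=q_k\in Q_j$, and let $c$ and $U'$ witness that $g$ represents $U_k$. All strings of $U'$ lead to $q$, so $\gamma H_tc$ is within $\varepsilon$ of $P(U')\sigma_t^+(q)$. As $P(U')\ge3\mu/4$, we obtain $\|\sigma_t^+(q)-C_t\sigma_{t+1}(q)\|\le4\varepsilon/\mu$. Taking block $a$ gives
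$$\|\sigma_t(qa)-R_{t,a}\sigma_{t+1}(q)\|\le N^5\varepsilon\qquad(q\in Q_j).\tag{3}$$
For $|x|=t$, telescoping gives
$$\sigma_0(q_0x)-\hat\sigma(x)=R_x(\sigma_t(q_0)-v_t)+\sum_{i=1}^tR_{x_{>i}}\big(\sigma_{t-i}(q_0x_{\le i})-R_{t-i,x_i}\sigma_{t-i+1}(q_0x_{<i})\big).$$
If $x$ is safe and readable in $M[Q_j]$, then (3) bounds this by $(2T+1)N^{15}\varepsilon\le\Delta/10$.

Finally, let $q_i,q_k\in Q_j$ with $i<k$, and let $c$ represent $Y_{ik}$. By Proposition 1(b),
$$|\langle c,\sigma_0(q_k)-\sigma_0(q_i)\rangle|\ge\mu-\mu/4-\varepsilon\ge\mu/2 .$$
Hence $\|\sigma_0(q_k)-\sigma_0(q_i)\|\ge\mu/(2N^3)\ge\Delta$, and (b) follows. •

**Procedure *Features*.** Let $S$ be the set of strings $y$ with $|y|\le T$ such that $uy'$ is safe for every $u\in\Lambda$ and every factor $y'$ of $y$, including the empty one.

Let $Z=\{z:P(z)\ge\mu\}$. This set is prefix-closed, contains $\Sigma$, and has at most $N^4$ elements, each of length at most $T$.

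A *redirection* $\tau$ is either empty or a triple $(u_1,a,u_2)\in\Lambda\times\Sigma\times\Lambda$. To compute $\mathrm{walk}_\tau(u,w)$, start with $x=u$ and scan $w$. If $\tau$ is a triple, the next letter is $a$ and $x\approx u_1$, replace $x$ by $u_2$. Otherwise append the letter to $x$. The result is the final $x$.

An *observable probe* is a function $[y_i=a]$ or $[\mathrm{walk}_\tau(u,y_J)\approx u']$, with $u,u'\in\Lambda$. Let $d=O(\log^2N)$ be the degree that Lemma 1 gives for lengths up to $T$ and error $\varepsilon$. For each $t\le T$, each $z\in Z$ and each product $\pi$ of at most $d$ observable probes, the procedure outputs the indicator of
$$\{yz:\ |y|=t,\ y\in S,\ \pi(y)=1\}.$$
It also outputs $\mathbf 1_{\{\lambda\}}$. There are $N^{O(\log^2N)}$ of these *features*, regardless of $\dim g$.

**Lemma 3**

Suppose that the conclusions of Lemma 2 hold. Then, with probability $1-O(N^{-3})$:

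(a) $\Lambda$ meets every $U_k$, and $P(S)\ge1-N^{-5}$;

(b) for each $Y$ among the $U_k$ and $Y_{ik}$ with $k\le\min(j+1,n-1)$, there are $Y'\subseteq Y$ with $P(Y\setminus Y')\le N^{-5}$ and $f$ in the span of the features with $\|f-\mathbf 1_{Y'}\|\le\varepsilon$.

**Proof**

(a) The list misses some $U_k$ with probability at most $Ne^{-N}$.

A random string has the factor $y'$ at a given offset with probability at most $p(y')$, and $P(u)p(y')=P(uy')$. There are at most $T+1$ offsets, and a string has at most $T+1$ factorizations $uy'$ with $|y'|\le T$. The expectation of $1-P(S)$ over the list is therefore at most
$$e^{-N}+N^5(T+1)^2\cdot3N^{-17}=O(N^{-8}).$$
Markov's inequality gives (a).

(b) Assume (a). All list strings are safe, since $S$ is non-empty. For each $q=q_k\in Q_j$ fix $u_q\in\Lambda\cap U_k$. This string is readable in $M[Q_j]$.

The case $Y=U_0$ is immediate. Any other $Y$ has the form $\{yz:\delta_B(r,y)=b\}$. Here $z\in Z$, and $B$ is a sub-automaton of $M[Q_j]$ with at most one wrong transition $(s,a,s')$ added. Take $\tau=(u_s,a,u_{s'})$, or the empty redirection if there is no wrong transition.

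By Lemma 2(b), a string is $\approx$-related to at most one $u_q$. Define $\Phi_0(q,w)=q'$ if $\mathrm{walk}_\tau(u_q,w)\approx u_{q'}$, and $\Phi_0(q,w)=\bot$ if there is no such $q'$.

Suppose that $w$ is a factor of a string of $S$ and that $\delta_B(q,w)$ is defined. At each step of the walk, $x$ is a list string followed by a factor of $w$, so it is safe. By induction and Lemma 2(b), $x$ is readable in $M[Q_j]$ and leads to the current state of $B$, since the walk is redirected exactly when $B$ takes its wrong transition. Thus $\Phi_0(q,w)=\delta_B(q,w)$.

Let $\Phi$ equal $\delta_B$ where this is defined, and $\Phi_0$ elsewhere. Then $\Phi$ is a guide for $B$, and on $S$ each of its probes coincides with an observable probe.

For each $t\le T$, Lemma 1 gives a polynomial $f_t$ approximating $[\delta_B(r,y)=b]$ under $P$ conditioned on $|y|=t$. For $t=0$ this is a constant. Put $f(yz)=f_{|y|}(y)$ for $y\in S$, and $f=0$ elsewhere. Then $f$ lies in the span of the features. With $Y'=\{yz\in Y:y\in S\}$, we have
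$$\|f-\mathbf 1_{Y'}\|^2\le p(z)\varepsilon^2\le\varepsilon^2,\qquad P(Y\setminus Y')\le1-P(S)\le N^{-5}.\qquad\bullet$$

Lemma 1 gives no bound on the coefficients of $f$. The last procedure supplies one.

**Procedure *Normalize*.** Let $\mathbf f(x)\in\{0,1\}^D$ list the features of $x$. Put $\eta=N^{-5}$ and $s=2D/\eta^2$, and draw strings $x_1,\dots,x_s$.

Let $G$ be the set of $x$ for which $\mathbf f(x)=\sum_i\psi_i\mathbf f(x_i)$ has a solution with $\|\psi\|\le1$. On $G$ let $\psi(x)$ be the solution of least norm, and outside $G$ let $\psi(x)=0$. Estimate $\Gamma=\mathbb E\,\psi\psi^\top$ by an average $\hat\Gamma$ over $s^2/\eta$ strings. Return $g=(\hat\Gamma+I/s)^{-1/2}\psi$.

**Lemma 4**

Fix at most $N^2$ functions $f$ in the span of the features, each with $\|f\|\le2$. With probability $1-O(N^{-3})$, we have $P(G)\ge1-\eta$ and $\mathbb E\,gg^\top\preceq I$, and each $\mathbf 1_Gf$ equals $\langle c,g\rangle$ for some $c$ with $\|c\|\le N^3$.

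**Proof**

Take any $s+1$ vectors of $\mathbb R^D$ as the columns of a matrix, and let $\Pi$ be the orthogonal projector onto its row space. If $\Pi_{ii}\le1/2$, then column $i$ is a combination of the other columns $k$ with coefficients $\Pi_{ik}/(1-\Pi_{ii})$. The squares of these coefficients sum to $\Pi_{ii}/(1-\Pi_{ii})\le1$. Since $\operatorname{tr}\Pi\le D$, at most $2D$ indices have $\Pi_{ii}>1/2$.

By exchangeability, $\mathbb E(1-P(G))\le2D/(s+1)\le\eta^2$. So $P(G)\ge1-\eta$ with probability at least $1-\eta$.

As $\|\psi\|\le1$, Chebyshev's inequality gives $\|\hat\Gamma-\Gamma\|\le1/s$ with probability at least $1-\eta$. In that case $\mathbb E\,gg^\top\preceq I$.

We have $\mathbf 1_Gf=\langle c_0,\psi\rangle$ with $c_0=(f(x_i))_i$. By Markov's inequality, $\|c_0\|^2\le4s/\eta$ with probability at least $1-\eta$. The vector $c=(\hat\Gamma+I/s)^{1/2}c_0$ then satisfies
$$\|c\|^2\le c_0^\top(\Gamma+2I/s)c_0\le4+8/\eta\le N^6 .$$
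A union bound completes the proof. •

**Theorem 1**

There is an algorithm that receives only $N$ and examples, uses time and data $N^{O(\log^2N)}$, and returns $M$ with probability at least $0.95$ for every $N$-mergeable pair $(M,P)$.

**Proof**

*Known source.* The initial map is $0$-adequate. Suppose that round $j$ starts with a $j$-adequate map. Apply Lemmas 2 and 3, and then apply Lemma 4 to the functions $f$ of Lemma 3(b). For each set $Y$ concerned,
$$\|\mathbf 1_Gf-\mathbf 1_{Y'\cap G}\|\le\varepsilon,\qquad P(Y\setminus(Y'\cap G))\le2N^{-5}\le\mu/4 .$$
The new map vanishes wherever all features do, and hence on strings longer than $2T$. It is therefore $(j+1)$-adequate. All $N$ rounds succeed with probability $1-O(N^{-2})$.

In the last round $Q_j=Q$, and $\Lambda$ contains a string leading to each state. Every letter $a$ belongs to $S$, because $P(a)\ge N^{-2}>1-P(S)$. So all strings $u$ and $ua$ with $u\in\Lambda$ are safe. By Lemma 2(b), two of them are $\approx$-related exactly when they lead to the same state. The output is $M$.

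The features of a round are evaluated from that round's list and matrices alone. All dimensions, sample sizes and operation counts are thus $N^{O(\log^2N)}$. We may abort if any example is longer than $T$, which has probability $N^{O(\log^2N)}e^{-N}$.

*Unknown source.* Let $m^*\ge N$ bound the number of examples used by *Grow*$(2N)$. Estimate $(\gamma,(p_a))$ from the first steps of $(Nm^*)^{O(1)}$ examples. With probability $0.99$ the estimate is within total variation $1/(100Nm^*)$, and it defines a $2N$-balanced source $P'$.

Coupling the two sources step by step shows that their samples of size $m^*$ are within total variation $0.01$. In particular, the successful order returns $M$ under $P'$ with probability at least $1/3$, so Proposition 1 applies to $P'$. Run *Grow*$(2N)$ with the parameters of $P'$. Giving it examples from $P$ changes its probability of success by at most $0.01$.

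*Arithmetic.* Rational arithmetic suffices. Choose the estimated $p_a$ to be squares of rationals. Replace $C_t$ by a close rational matrix with orthonormal columns. Replace the inverse square root in *Normalize* by a rational matrix $A$ with $I/2\preceq A(\hat\Gamma+I/s)A^\top\preceq I$. The constant factors lost are absorbed by (3) and by the bound $\|c\|\le N^3$. •

This dependence on the data does not cost the property studied in [HOV96]. A *polynomial learner* returns a consistent *DFA* in time polynomial in the size of its sample. It also has, for every target, a characteristic set of polynomial size: any correctly labelled sample containing this set leads to the target language. We regard samples as lists, with repetitions counted in their size.

**Corollary 1**

There is a polynomial learner, with no input other than its sample, that returns $M$ with probability at least $0.9$ whenever $(M,P)$ is $N$-mergeable and the sample consists of at least $N^{C\log^2N}$ examples. Here $C$ is an absolute constant.

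**Proof**

On a sample of size $s$, run *RPNI*, which is a polynomial learner [OG92]. Also run the algorithm of Theorem 1 for $s$ steps with each parameter $N\le s$. Complete and minimize the outputs. Return the smallest consistent one, with ties decided in favour of *RPNI*.

For a characteristic set, take that of *RPNI*. Fix an access string for each state, and add, for every two states, their access strings followed by a separating suffix. Every consistent complete automaton then has at least $n$ states, so the output of *RPNI* is selected.

On a random sample, $M$ is a candidate with probability at least $0.95$. It remains to exclude any other complete automaton $M'$ with at most $n$ states.

Let $\xi$ be the error probability of $M'$. Let the distance between two states be the probability that a random suffix separates them. If all strings of a set $U$ lead to $q$ in $M$ and to $t$ in $M'$, then by the Cauchy–Schwarz inequality
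$$P(U)\operatorname{dist}(q,t)\le\gamma\,\mathbb E\big((|x|+1)[M'\text{ errs on }x]\big)\le\sqrt{2\xi}.$$
Suppose that $\sqrt{2\xi}<\mu^2/(2N^2)$. Then any pair of states reached together with probability at least $\mu/N^2$ is at distance less than $\mu/2$.

By Proposition 1, distinct states of $M$ are at distance at least $\mu$, and each $q$ is reached together with some state $t(q)$ of $M'$ with probability at least $\mu/N$. So $t$ is a bijection. The pairs $(qa,t(q)a)$ and the pair of initial states also meet the threshold $\mu/N^2$. Hence $t$ preserves transitions and the initial state. It preserves final states because $\mu/2<P(\lambda)$. Thus $M'$ is isomorphic to $M$.

Every other automaton with at most $n$ states therefore has $\xi\ge N^{-20}/8$. There are $N^{O(N^2)}$ of them, so the sample refutes them all with probability at least $0.95$. •

## 5) Lower bounds

We use a single family of targets. Let $\ell$ be a large multiple of $4$. The source has $\Sigma=\{0,1\}$, $\gamma=1/\ell$ and $p_0=p_1$. Each length up to $3\ell$ has probability $\Omega(1/\ell)$.

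Put $w=\lceil4\log_2\ell\rceil$. Choose bits $b_t$, with $b_{2\ell}=1$ and $b_t=0$ for $t>2\ell$, having the following property. For all $t<t'\le2\ell+1$ there is $i\le w$ such that $t+i\ne\ell$, $t'+i\ne\ell$ and $b_{t+i}\ne b_{t'+i}$.

Random bits have this property with probability $1-o(1)$. If $t+w\ge2\ell$, take $i=2\ell-t$. Otherwise, revealing the bits from right to left shows that the pair $(t,t')$ fails with probability at most $2^{1-w}$.

For $f:\{0,1\}^\ell\to\{0,1\}$, let $M_f$ be the minimal automaton that labels $x$ by $f(x)$ if $|x|=\ell$, and by $b_{|x|}$ otherwise. Its states form layers $0,\dots,2\ell+1$, the last being a sink. Layer $t\le\ell$ consists of the distinct restrictions of $f$ obtained by fixing its first $t$ variables. Each later layer has one state. We call $f$ an *$r$-junta* if it depends on at most $r$ variables. In that case $n\le2^r(2\ell+2)$.

**Proposition 2**

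If $f$ is an $r$-junta, some order identifies $M_f$ from $(2^r\ell)^{O(1)}$ examples.

**Proof**

The order creates the states as in a depth-first search of $M_f$. After each creation it first proposes all missing correct transitions between existing states. Each existing state, and the transition being tested, is then reached in the current automaton by a fraction at least $2^{-r-1}$ of the strings of the appropriate length.

Suppose that a new state $q$ is to be separated from an existing state $q'$.

If they lie in different layers, a suffix of length at most $w$ separates them. Each side of the corresponding conflict has probability $\Omega(2^{-r-w}/\ell)$.

If they lie in the same layer, the search has finished with $q'$, so everything reachable from $q'$ has been built. Some assignment of the remaining relevant variables separates $q$ from $q'$. Consider the strings of length $\ell$ that reach either state as above and then follow this assignment. After the proposed merge they all end in the same state, and the two kinds have opposite labels. Each kind has probability $\Omega(2^{-2r}/\ell)$.

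Each transition is used by an example, and each state ends an example, with probability $\Omega(2^{-r}/\ell)$. A sample of the stated size meets all these $O(n^2)$ events with probability at least $1/2$. The run then returns $M_f$. •

**Theorem 2**

For every order $\phi$ there is $f\in\{0,x_1,\dots,x_{\ell/2}\}$ such that $\phi$ does not identify $M_f$ from fewer than $2^{\ell/8-1}$ examples. Each of these targets has $O(\ell)$ states and is $\ell^{O(1)}$-mergeable with the source above.

**Proof**

The last sentence follows from Proposition 2. Suppose that $\phi$ identifies each of the targets from at most $m$ examples. Consider its ideal run for $M_0$, which is a chain, at the moment when layer $3\ell/4$ is created.

Suppose first that, for each $i\le\ell/2$, only one transition from layer $i-1$ to layer $i$ is present. A refusal needs an example that uses the proposed transition. The last refusal therefore needs an example beginning with one fixed string of length $\ell/2$. Hence $m2^{-\ell/2}\ge1/2$.

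Otherwise both transitions are present for some $i\le\ell/2$. The ideal runs for $M_0$ and $M_{x_i}$ agree until the second of these is proposed. For $M_{x_i}$ it must be refused. With this transition added, the automaton is a chain that does not extend beyond layer $3\ell/4$. Two examples in conflict then have the same length. This length must be $\ell$, and their last $\ell/4$ letters must agree. Hence $m^22^{-\ell/4}\ge1/2$. •

A *statistical query* asks for the expectation of a $[0,1]$-valued function of an example, up to an additive tolerance. We use the following result of [BFJ94]. If a class contains $D$ pairwise uncorrelated $\pm1$-valued functions, then learning it with queries of tolerance at least $D^{-1/3}$ takes $\Omega(D^{1/3})$ queries.

**Theorem 3**

(a) If Theorem 1 held with time $N^{O(1)}$, then $r$-juntas on $\ell$ variables would be learnable from uniform examples in time $(2^r\ell)^{O(1)}$. If it held with time $N^{o(\log N)}$, then $\lfloor\log_2\ell\rfloor$-juntas would be learnable in time $\ell^{o(\log\ell)}$.

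(b) A statistical query algorithm that identifies all $N$-mergeable pairs needs $N^{\Omega(\log N)}$ queries or tolerance $N^{-\Omega(\log N)}$.

**Proof**

Choose the bits $b_t$ at random and check their property. To simulate an example for $M_f$, first draw its length. If the length is $\ell$, use an example for $f$. Otherwise draw a uniform string and label it from the bits $b_t$. By Proposition 2 we may take $N=(2^r\ell)^{O(1)}$, and the automaton returned computes $f$ on $\{0,1\}^\ell$. This proves (a).

In the same way, a statistical query for $M_f$ is answered by one for $f$. The parities of $\lfloor\log_2\ell\rfloor$ variables are pairwise uncorrelated, and there are $\ell^{\Omega(\log\ell)}$ of them. This proves (b). •

To our knowledge, both conclusions in (a) are open. The known exponents for learning $r$-juntas are linear in $r$ [MOS04, V15].

## 6) Conclusions

For memoryless sources, knowing the best data-independent merging order is worth at most a quasi-polynomial amount of time and data. One learner achieves this for all targets and keeps polynomial characteristic sets, whereas every fixed order can lose exponentially.

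The result is theoretical, and its constants are far too large for experiments. Three questions remain open:

- The exponent is $O(\log^2N)$ in Theorem 1 and $\Omega(\log N)$ in Theorem 3.
- The comparison does not cover a function $\phi$ that inspects the same sample on which its proposals are tested.
- Sources with memory are not treated.
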